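\documentclass[12pt,a4paper]{article}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Distance}{\textnormal{Distance}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Identity Testing of Markov Chains without Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of \citet{FW} on testing the identity of a reversible Markov chain from one trajectory. Earlier proofs partition the state space by sparsest cuts and then call an iid tester. We compute a single product along the trajectory and analyze it with Markov's inequality. The argument uses neither reversibility nor closeness of the stationary distributions. It shows that, for arbitrary chains on $d$ states and proximity parameter $\eps$, a trajectory of length $\bigO\big((d/\eps)\log^2(d/\eps)\big)$ suffices. This is optimal up to the logarithmic factor.
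\end{abstract}

\section{INTRODUCTION}

In \emph{identity testing} one has to tell whether data come from a given model or from a source that is $\eps$-far from it. For Markov chains, the model is a transition matrix $\bar P$ on $d$ states, and the data are one trajectory of an unknown chain $P$. The tester can neither choose the initial state nor restart the chain.

The main obstacle is that the trajectory itself decides how often each row of $P$ is sampled, and some rows may never be sampled at all. The usual remedy is to find a set of states in which the numbers of visits can be controlled. In this work we use a test whose analysis needs no such control.

\section{RELATED WORK AND MOTIVATION}

The distance we use (Definition~\ref{def:distance}) is that of \citet{DDG} and goes back to \citet{Kazakos}. For symmetric chains, \citet{DDG} proved a lower bound of $\Omega(d/\eps)$ on the trajectory length and an upper bound involving the hitting time. \citet{CB} removed the hitting time by partitioning the state space and obtained $\tilde\bigO(d/\eps^4)$, where the tilde suppresses polylogarithmic factors. \citet{FW} carried this method over to reversible chains with close stationary distributions (see Corollary~\ref{cor:FW}). Their proof combines a linear programming relaxation of sparsest cut, Bourgain's embedding theorem, Cheeger inequalities, censored chains, concentration bounds for Markov chains and an iid tester. \citet{WW} found a shorter argument for chains with a common support graph and a common rational stationary distribution. It is a reduction to the tester of \citet{CB}, so it still rests on partitioning. Identity testing under the infinity norm, a different problem, was studied by \citet{WK} and \citet{Chan}.

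Two other lines of work are close to our method. First, \citet{BKW} showed that an irreducible chain can be \emph{learned} under this distance from $\tilde\bigO(d^2/\eps)$ observations, with no mixing assumption. Their Lemma~4.1, derived from \citet{Henrici}, bounds the powers of a substochastic matrix. Our Lemma~\ref{lem:powers} is the same bound with a slightly different prefactor, and serves the same purpose. We include a proof by counting paths.

Second, likelihood ratios in which the alternative is estimated from the past are classical in sequential analysis \citep{RS}, and it is standard in testing by betting to stake only a fraction of one's capital on such a ratio \citep{RW}. Sequential likelihood tests for Markov chains were studied by \citet{Fields} and \citet{Sethi}, who analyze the expected stopping time under a fixed alternative. Our observation is that a stake of order $1/d$ yields a test that works uniformly over all $\eps$-far alternatives, long before the chain can be learned. To first order in the stake, the logarithm of our statistic is a weighted and centered count of repeated transitions, in the spirit of the collision tester of \citet{GR}.

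\section{MAIN CONTRIBUTION}

We prove the following theorem, which places no structural assumption on either chain.

\begin{theorem}\label{thm:main}
Let $\bar P$ be a Markov chain on $d\geq2$ states, let $\eps\in(0,1)$ and let $m\geq3$ be an integer such that
\begin{equation}\label{eq:m}
m\geq 10^4\,\frac{d}{\eps}\log^2 m.
\end{equation}
There is a deterministic polynomial time algorithm which, given $\bar P$ and $m$ consecutive transitions of an unknown Markov chain $P$ with an arbitrary initial distribution, accepts if $P=\bar P$ and rejects if $\Distance(P,\bar P)\geq\eps$, in each case with probability at least $9/10$.
\end{theorem}

With $K=10^4d/\eps$, the integer $m=\lceil4K\log^2K\rceil$ is at most $K^2$ and therefore satisfies \eqref{eq:m}. Every distribution on $d$ points has an entry of size at most $1/d$, so we recover the main theorem of \citet{FW}.

\begin{corollary}[{\citealp[Theorem~3.1]{FW}}]\label{cor:FW}
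Let $\eps\in(0,1)$. Let the reference chain $\bar P$ and the unknown chain $P$ be irreducible and reversible, with stationary distributions $\bar\pi,\pi$ such that $\max_i|\pi(i)/\bar\pi(i)-1|\leq\eps/2$. Put $\bar\pi_\star=\min_i\bar\pi(i)$. Then $P=\bar P$ can be distinguished from $\Distance(P,\bar P)\geq\eps$ in polynomial time, with probability at least $3/5$, from one trajectory of length $\tilde\bigO\big(1/(\eps^4\bar\pi_\star)\big)$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} bears on two questions from earlier work.
\begin{enumerate}
\item \citet{FW} close by asking whether the assumption on the stationary distributions can be removed. It can, and so can reversibility and irreducibility.
\item \citet{CB} ask whether the lower bound $\Omega(d/\eps)$ of \citet{DDG} can be attained. It can, up to a factor of $\log^2(d/\eps)$.
\end{enumerate}
\end{remark}

\section{PRELIMINARIES}\label{sec:prelim}

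Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\Delta_d$ is the set of distributions on $[d]$, viewed as row vectors. The all-ones column vector is $\mathbf 1$. Throughout, $d$, $\eps$ and $m$ are as in Theorem~\ref{thm:main}. In particular, $m\geq10^4d$.

\paragraph{Trajectories.}
We identify a Markov chain with its transition matrix. The observed trajectory $X_1,\dots,X_{m+1}$ has initial distribution $\mu$ and transition matrix $P$. Let $n_t=|\{s<t:X_s=X_t\}|$ be the number of earlier visits to the current state.

We shall use the following standard construction \citep{Billingsley}. Take independent random variables $X_1\sim\mu$ and $Y_{i,n}\sim P(i,\cdot)$, for $i\in[d]$ and $n\geq1$, and set
\begin{equation}\label{eq:array}
X_{t+1}=Y_{X_t,\,n_t+1}.
\end{equation}
This gives the correct law, because prescribing a path amounts to prescribing $X_1$ and one new entry of the array $(Y_{i,n})$ for each step.

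\paragraph{The distance.}
Write $\rho(A)$ for the spectral radius of a square matrix $A$, and $\sqrt{P\circ\bar P}$ for the matrix with entries $\sqrt{P(i,j)\bar P(i,j)}$. The latter is \emph{substochastic}: its entries are nonnegative and, by the AM-GM inequality, its row sums are at most $1$.

\begin{definition}[\citealp{DDG}]\label{def:distance}
$\Distance(P,\bar P)=1-\rho\big(\sqrt{P\circ\bar P}\big)$.
\end{definition}

\section{THE TESTER AND ITS ANALYSIS}

If $P$ were known, we would base the test on the likelihood ratio
$$\Lambda=\prod_{t=1}^m\frac{P(X_t,X_{t+1})}{\bar P(X_t,X_{t+1})}\in(0,\infty].$$
We first define a substitute $W$ that can be computed without knowing $P$. We then show that $\Lambda$ is large when the chains are far apart, and that $W$ is rarely much smaller than a certain power of $\Lambda$.

\subsection{The tester}

Fix the parameters
$$\lambda=\frac1{64d},\qquad \eta=\frac1{m^3}.$$
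Let $\hat p_t\in\Delta_d$ be the empirical distribution of the states that followed the earlier visits to $X_t$,
$$\hat p_t(j)=\frac{|\{s<t: X_s=X_t,\ X_{s+1}=j\}|}{n_t},$$
with $\hat p_t=\bar P(X_t,\cdot)$ when $n_t=0$. It is determined by $X_1,\dots,X_t$.

\begin{definition}\label{def:tester}
Let $G$ be the event that $\bar P(X_t,X_{t+1})\geq\eta$ for all $t\in[m]$. The tester accepts if $G$ holds and
$$W:=\prod_{t=1}^m\left(1-\lambda+\lambda\,\frac{\hat p_t(X_{t+1})}{\bar P(X_t,X_{t+1})}\right)<m.$$
Otherwise it rejects.
\end{definition}

By keeping a table of transition counts, the tester runs in one pass with $\bigO(m+d^2)$ arithmetic operations. For rational $\bar P$, all numbers involved have polynomial bit length.

The intuition behind the choice of $\lambda$ is that the gain in $\log W$ from $P\neq\bar P$ is linear in $\lambda$, while the loss from estimating $d^2$ entries is quadratic, of order $\lambda^2d^2\log m$. For $\lambda$ of order $1/d$, this loss is only logarithmic.

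\subsection{Growth of the likelihood ratio}

The next lemma is a version of \citet[Lemma~4.1]{BKW}. It is proved in Appendix~\ref{app:powers} by cutting each path into at most $d$ closed walks.

\begin{lemma}\label{lem:powers}
If $A$ is a substochastic $d\times d$ matrix and $\mu\in\Delta_d$, then $\mu A^m\mathbf 1\leq m^d\rho(A)^{m-d}$.
\end{lemma}

\begin{corollary}\label{cor:LR}
If $\Distance(P,\bar P)\geq\eps$, then $\PP(\Lambda<e^{\eps m})\leq1/m$.
\end{corollary}

\begin{proof}
Let $A=\sqrt{P\circ\bar P}$. Summing over paths, as in \citet{Kazakos}, and applying Lemma~\ref{lem:powers},
$$\EE\,\Lambda^{-1/2}=\mu A^m\mathbf 1\leq m^d(1-\eps)^{m-d}\leq(em)^de^{-\eps m}.$$
By Markov's inequality and \eqref{eq:m}, $\PP(\Lambda<e^{\eps m})\leq(em)^de^{-\eps m/2}\leq m^{2d-5000d}\leq1/m$.
\end{proof}

\subsection{Comparison with the likelihood ratio}

Define the exponent $\theta$ by $\eta^{-\theta}=1+\lambda/8$. Since $y/(1+y)\leq\log(1+y)\leq y$ for $y\geq0$,
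\begin{equation}\label{eq:theta}
\frac{1}{2000\,d\log m}\leq\theta=\frac{\log(1+\lambda/8)}{3\log m}\leq\frac\lambda8.
\end{equation}
We follow $\sqrt{\Lambda^\theta/W}$ one step at a time. Suppose that the current rows of $P$ and $\bar P$ are $p$ and $q$, and that the current estimate is $r$. If transitions that violate $G$ are counted as zero, the next factor has mean
$$F(p,q,r)=\sum_{j:\,q(j)\geq\eta}p(j)\sqrt{\frac{(p(j)/q(j))^\theta}{1-\lambda+\lambda r(j)/q(j)}}.$$
Let $Z(p,q,r)=\max\{F(p,q,r)-1,\,0\}$ be the excess of this mean over $1$. The following lemma bounds the excess uniformly in $p$ and $q$. Its proof, a second order expansion in $\lambda$, is in Appendix~\ref{app:row}.

\begin{lemma}\label{lem:row}
Let $p,q\in\Delta_d$ and let $\hat p$ be the empirical distribution of $n\geq1$ independent samples from $p$. Then
$$Z(p,q,q)\leq\lambda\qquad\text{and}\qquad\EE\,Z(p,q,\hat p)\leq\frac{2\lambda}{n}.$$
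\end{lemma}

Since the excess is nonnegative, we may charge every state for $m$ visits, whether or not they take place. The bound $2\lambda/n$ makes this cost only a harmonic sum. This is the step that replaces the partitioning of the state space.

\begin{lemma}\label{lem:compare}
For all Markov chains $P,\bar P$ and every initial distribution,
$$\PP\left(G\text{ holds and }W<\frac{\Lambda^\theta}{m^4}\right)\leq\frac1m+\frac1{20}.$$
\end{lemma}

\begin{proof}
Put $Z_t=Z\big(P(X_t,\cdot),\bar P(X_t,\cdot),\hat p_t\big)$, a function of $X_1,\dots,X_t$, and $S=\sum_{t=1}^mZ_t$. Let $R_t$ be the $t$th factor of $\sqrt{\Lambda^\theta/W}$ if $\bar P(X_t,X_{t+1})\geq\eta$, and let $R_t=0$ otherwise. By the Markov property and the definition of $Z$,
$$\EE[R_t\mid X_1,\dots,X_t]\leq1+Z_t\leq e^{Z_t}.$$
Successive conditioning shows that $M=\prod_{t=1}^mR_te^{-Z_t}$ has mean at most $1$. Hence $\PP(M>m)\leq1/m$.

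To bound $S$, generate the trajectory by \eqref{eq:array}. Let $r_{i,n}$ be the empirical distribution of $Y_{i,1},\dots,Y_{i,n}$, and let $r_{i,0}=\bar P(i,\cdot)$. Then $\hat p_t=r_{X_t,n_t}$, and the pairs $(X_t,n_t)$ are distinct for distinct $t$. Thus, for every outcome,
$$S\leq\sum_{i=1}^d\sum_{n=0}^{m-1}Z\big(P(i,\cdot),\bar P(i,\cdot),r_{i,n}\big).$$
Each term on the right involves a fixed number of independent samples, so Lemma~\ref{lem:row} gives
$$\EE\,S\leq d\lambda\left(1+\sum_{n=1}^{m-1}\frac2n\right)\leq\frac{3+2\log m}{64}\leq\frac{\log m}{20}.$$
Hence $\PP(S>\log m)\leq1/20$. Finally, if $G$ holds, $M\leq m$ and $S\leq\log m$, then $\sqrt{\Lambda^\theta/W}=Me^{S}\leq m^2$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}

We use the tester of Definition~\ref{def:tester}. Suppose first that $P=\bar P$. Each step violates $G$ with probability at most $d\eta$, so $G$ fails with probability at most $md\eta\leq1/m$. Given $X_1,\dots,X_t$, the $t$th factor of $W$ has mean
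$$1-\lambda+\lambda\sum_{j:\,\bar P(X_t,j)>0}\hat p_t(j)\leq1.$$
Thus $\EE\,W\leq1$ and $\PP(W\geq m)\leq1/m$. The tester rejects with probability at most $2/m\leq1/10$.

Suppose next that $\Distance(P,\bar P)\geq\eps$. The events in Corollary~\ref{cor:LR} and Lemma~\ref{lem:compare} have total probability at most $2/m+1/20\leq1/10$. Outside them, either $G$ fails or
$$W\geq\frac{\Lambda^\theta}{m^4}\geq\frac{e^{\theta\eps m}}{m^4}\geq m,$$
because $\theta\eps m\geq5\log m$ by \eqref{eq:m} and \eqref{eq:theta}. In both cases the tester rejects. \qed

\section{CONCLUSION}

We have derived the theorem of \citet{FW} from two elementary estimates, one on the powers of a substochastic matrix and one on the empirical distribution of a single row. Together with the lower bound of \citet{DDG}, the argument shows that the sample complexity of identity testing over all Markov chains on $d$ states is $\tilde\Theta(d/\eps)$. We have not optimized the constants, and we do not know whether the factor $\log^2(d/\eps)$ can be removed.

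\begin{thebibliography}{99}

\bibitem[Bensimon et~al.(2026)]{BKW}
E.~Bensimon, A.~Kontorovich, and G.~Wolfer.
\newblock Mixing-agnostic estimation of Markov chains.
\newblock arXiv:2612.27428, 2026.

\bibitem[Billingsley(1961)]{Billingsley}
P.~Billingsley.
\newblock Statistical methods in Markov chains.
\newblock \emph{The Annals of Mathematical Statistics}, 32(1):12--40, 1961.

\bibitem[Birg\'e and Massart(1998)]{BM}
L.~Birg\'e and P.~Massart.
\newblock Minimum contrast estimators on sieves: exponential bounds and rates of convergence.
\newblock \emph{Bernoulli}, 4(3):329--375, 1998.

\bibitem[Chan et~al.(2021)]{Chan}
S.~Chan, Q.~Ding, and S.~Li.
\newblock Learning and testing irreducible Markov chains via the $k$-cover time.
\newblock In \emph{Algorithmic Learning Theory}, pages 458--480. PMLR, 2021.

\bibitem[Cherapanamjeri and Bartlett(2019)]{CB}
Y.~Cherapanamjeri and P.~L. Bartlett.
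\newblock Testing symmetric Markov chains without hitting.
\newblock In \emph{Conference on Learning Theory}, pages 758--785. PMLR, 2019.

\bibitem[Daskalakis et~al.(2018)]{DDG}
C.~Daskalakis, N.~Dikkala, and N.~Gravin.
\newblock Testing symmetric Markov chains from a single trajectory.
\newblock In \emph{Conference on Learning Theory}, pages 385--409. PMLR, 2018.

\bibitem[Fields et~al.(2025)]{Fields}
G.~Fields, T.~Javidi, and S.~Shekhar.
\newblock Sequential one-sided hypothesis testing of Markov chains.
\newblock arXiv preprint, 2025.

\bibitem[Fried and Wolfer(2022)]{FW}
S.~Fried and G.~Wolfer.
\newblock Identity testing of reversible Markov chains.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, pages 798--817. PMLR, 2022. arXiv:2105.06347.

\bibitem[Goldreich and Ron(2000)]{GR}
O.~Goldreich and D.~Ron.
\newblock On testing expansion in bounded-degree graphs.
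\newblock \emph{Electronic Colloquium on Computational Complexity}, TR00-020, 2000.

\bibitem[Henrici(1962)]{Henrici}
P.~Henrici.
\newblock Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices.
\newblock \emph{Numerische Mathematik}, 4:24--40, 1962.

\bibitem[Kazakos(1978)]{Kazakos}
D.~Kazakos.
\newblock The Bhattacharyya distance and detection between Markov chains.
\newblock \emph{IEEE Transactions on Information Theory}, 24(6):747--754, 1978.

\bibitem[Ramdas and Wang(2025)]{RW}
A.~Ramdas and R.~Wang.
\newblock Hypothesis testing with e-values.
\newblock \emph{Foundations and Trends in Statistics}, 2025.

\bibitem[Robbins and Siegmund(1974)]{RS}
H.~Robbins and D.~Siegmund.
\newblock The expected sample size of some tests of power one.
\newblock \emph{The Annals of Statistics}, 2(3):415--436, 1974.

\bibitem[Sethi et~al.(2026)]{Sethi}
A.~Sethi, K.~S. Sagar, S.~Agrawal, D.~Basu, and P.~N. Karthik.
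\newblock Asymptotically optimal sequential testing with Markovian data.
\newblock arXiv:2602.17587, 2026.

\bibitem[Wolfer and Kontorovich(2020)]{WK}
G.~Wolfer and A.~Kontorovich.
\newblock Minimax testing of identity to a reference ergodic Markov chain.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, pages 191--201. PMLR, 2020.

\bibitem[Wolfer and Watanabe(2023)]{WW}
G.~Wolfer and S.~Watanabe.
\newblock A geometric reduction approach for identity testing of reversible Markov chains.
\newblock arXiv:2302.08059, 2023.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{PROOF OF LEMMA~\ref{lem:powers}}\label{app:powers}

Write $\rho=\rho(A)\leq1$. Since $A$ is nonnegative, $(A^k(i,i))^n\leq\operatorname{tr}A^{kn}\leq d\rho^{kn}$. Taking $n$th roots and letting $n\to\infty$ gives $A^k(i,i)\leq\rho^k$ for all $i\in[d]$ and $k\geq0$, where $0^0=1$.

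The number $\mu A^m\mathbf 1$ is the sum of the weights $\mu(i_1)\prod_{t=1}^mA(i_t,i_{t+1})$ of all paths with $m$ steps. Follow such a path up to its last visit to its initial state. This part is a closed walk, possibly of length zero. If the path continues, mark the next step and repeat with the rest of the path. The closed walks obtained have distinct base points, so at most $d-1$ steps are marked.

Fix the set of marked times, say of size $s$. It determines the lengths $k_0,\dots,k_s$ of the closed walks, and these sum to $m-s$. As the row sums of $A$ are at most $1$, the paths with these marked times have total weight at most
$$\sum_{j_0,\dots,j_s\in[d]}\mu(j_0)A^{k_0}(j_0,j_0)\prod_{a=1}^sA(j_{a-1},j_a)A^{k_a}(j_a,j_a)\leq\rho^{m-s}\leq\rho^{m-d}.$$
There are at most $\sum_{s=0}^{d-1}m^s\leq m^d$ possible sets of marked times. \qed

\section{PROOF OF LEMMA~\ref{lem:row}}\label{app:row}

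By the choice of $\theta$,
\begin{equation}\label{eq:cap}
(p(j)/q(j))^\theta\leq\eta^{-\theta}=1+\lambda/8\qquad\text{whenever }q(j)\geq\eta.
\end{equation}
This gives $Z(p,q,q)\leq\lambda$. For the second claim we work with functions on the support of $p$ and write $\av f=\sum_jp(j)f(j)$. Set
$$\ell=\frac pq\in(0,\infty],\qquad b=\min\{\ell,3\}-1,\qquad u=\frac{\hat p}{p}-1,\qquad D=\av b.$$
We have $b^2/4\leq b-1+1/\ell$. Indeed, the right-hand side equals $b^2/\ell$ if $\ell\leq3$, and $b=2$ otherwise. Since $\av{1/\ell}\leq1$, averaging gives
\begin{equation}\label{eq:b}
0\leq\av{b^2}\leq4D.
\end{equation}
Almost surely $\av u=0$, and $\av{bu}$ is the sample mean of $b$ minus its expectation. Also, $\hat p(j)$ has variance at most $p(j)/n$. Therefore
\begin{equation}\label{eq:u}
\EE\big[\av{bu}^2\big]\leq\frac{\av{b^2}}n\leq\frac{4D}n,\qquad\EE\av{u^2}\leq\frac dn.
\end{equation}

\paragraph{The numerator.}
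Let $f=1+\theta b+\lambda b^2/32$, which is positive. Wherever $q\geq\eta$ we have $\ell^\theta\leq f$. For $\ell\leq3$ this follows from $(1+b)^\theta\leq1+\theta b$, and for $\ell>3$ from \eqref{eq:cap} and $b=2$. By \eqref{eq:theta} and \eqref{eq:b},
$$\av f\leq1+\frac{\lambda D}4.$$
(This step adapts the familiar comparison of the Kullback--Leibler and Hellinger divergences under a bounded likelihood ratio; see \citealp{BM}.)

\paragraph{The denominator.}
Let $x=(1+b)(1+u)-1\geq-1$ and $g=1/(1+\lambda x)$, which is positive. Wherever $q\geq\eta$ we have $\hat p/q=\ell(1+u)\geq1+x$, and so $1/(1-\lambda+\lambda\hat p/q)\leq g$. From $x=b+(1+b)u$ we get $\av x=D+\av{bu}$ and $x^2\leq2b^2+18u^2$. Now use $1/(1+y)\leq1-y+2y^2$, valid for $y\geq-1/2$, together with \eqref{eq:b} and $16\lambda\leq1/4$:
\begin{align*}
\av g&\leq1-\lambda D-\lambda\av{bu}+16\lambda^2D+36\lambda^2\av{u^2}\\
&\leq1-\frac{3\lambda D}4-\lambda\av{bu}+36\lambda^2\av{u^2}.
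\end{align*}

\paragraph{Combining the bounds.}
By the AM-GM inequality,
$$F(p,q,\hat p)\leq\big\langle\sqrt{fg}\big\rangle\leq\frac{\av f+\av g}2\leq1-\frac\lambda4\big(D+2\av{bu}\big)+18\lambda^2\av{u^2}.$$
If $D>0$, then $-(D+2y)\leq y^2/D$ for every real $y$, and hence
$$Z(p,q,\hat p)\leq\frac{\lambda\av{bu}^2}{4D}+18\lambda^2\av{u^2}.$$
If $D=0$, then $b=0$ by \eqref{eq:b}, and the same bound holds with the first term omitted. In both cases \eqref{eq:u} yields
$$\EE\,Z(p,q,\hat p)\leq\frac{\lambda+18\lambda^2d}{n}\leq\frac{2\lambda}n.$$
\qed

\end{document}
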